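\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{algo}{Estimator}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\bd}{\bar\delta}

\title{\bf An Exact Oracle Inequality for Riesz Representers\\ under Mis-specification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known mean square rates for Riesz representers over general function spaces multiply the approximation error by a constant. They also need two critical radii, one for the function space and one for its image under the functional.
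We prove an oracle inequality with leading constant one that needs only the first radius.
The space may be non-convex, the covariate distribution is unknown, and the functional need only be mean square continuous.
For a bounded representer the remainder is the squared critical radius, with no logarithmic loss. Over convex spaces this gives convergence to the best-in-class approximation, however severe the mis-specification.
For an unbounded representer one explicit tail term is added.
Lower bounds show that neither term can be improved.
\end{abstract}

\section{Introduction and related work}

Treatment effects, policy effects and many other parameters take the form $\theta(g_0)$, where $g_0(X)=\E(Y|X)$ and $\theta(g)=\E\{m(Z;g)\}$ is linear. Debiased estimation of such a parameter uses the Riesz representer $a_0$, the function with $\theta(g)=\E\{a_0(X)g(X)\}$ for all $g$. Chernozhukov, Newey, Singh and Syrgkanis \cite{CNSS} showed how to estimate $a_0$ over a general space $\A$. Their main theorem gives, with probability $1-\zeta$,
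\begin{equation}\label{eq:old}
\|\hat a-a_0\|_2^2\le C'\{\epsilon_n^2+\delta_n^2+\log(1/\zeta)/n\},\qquad \epsilon_n:=\inf_{a\in\A}\|a-a_0\|_2 .
\end{equation}
Here $\delta_n$ bounds the critical radii of two uniformly bounded classes: the star hull $\F$ of $\A-\A$, and its image $m\circ\F$. The factor $C'$ grows like $M^4$, where $M$ is the mean square continuity constant of $m$. Riesz regression later achieved a bound of the same form with linear dependence on $M$, again using two critical radii; see \cite{CNQS} and \cite[Theorem 2.1]{RieszNet}.

Bound \eqref{eq:old} has two limitations. First, it does not say that $\hat a$ approaches the best function in $\A$ when $\epsilon_n$ stays positive. Yet the inference results of \cite{CNSS} under mis-specification assume convergence to a limit $a_*\neq a_0$. Second, the condition on $m\circ\F$ must be checked for each functional. It fails when $m$ involves an unbounded weight, such as an asset return or a Gaussian score.

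We ask whether both limitations can be removed together: is the \emph{excess} error $\|\hat a-a_0\|_2^2-\epsilon_n^2$ controlled by the critical radius of $\F$ alone?

\textbf{Contributions.} Our main contribution is a positive answer. For bounded $a_0$, and suppressing scale constants, Theorem~\ref{thm:main} gives
\[
\|\hat a-a_0\|_2^2\le \epsilon_n^2+C(1+M)\{\delta_n(\F)^2+\log(1/\zeta)/n\}.
\]
We assume neither boundedness nor any complexity bound for $m\circ\F$. The conclusion is stronger than $\|\hat a-a_0\|_2\le\epsilon_n+C\delta_n$, which would allow an excess of order $\epsilon_n\delta_n$. For convex $\A$ it gives $\|\hat a-a_*\|_2\lesssim\delta_n$, whatever the value of $\epsilon_n$. The result extends to data-driven selection among spaces, which \cite{CNSS} left for future work.

Our second contribution is to determine the effect of heavy tails in $a_0$. If $a_0$ has $q\ge2$ moments, the excess error is of order $\delta_n^{2-2/q}$, and no estimator does better in general. We also show by example that neither of the two existing estimators satisfies Theorem~\ref{thm:main}.

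The main technical step is Proposition~\ref{prop:dict}. To estimate $\theta$ on $\F$ to accuracy $\delta_n^2$ from second moments, one must chain at all scales below $\delta_n$. At those scales empirical distances no longer track population distances, so a chain cannot be read off the sample. We show that covariates alone can nevertheless produce a random dictionary that contains a good chain for any one fixed target.

\textbf{Key connections.} Leading constant one is familiar from star aggregation and $Q$-aggregation \cite{Audibert,LR,LRS}. Star aggregation is applied to the Riesz loss over a finite menu in \cite{Pragmatic}. Our final step is a pairwise form of $Q$-aggregation, and our initial partition into cells follows \cite{RST}. If the critical radius of $m\circ\F$ is assumed, such methods already suffice, as we record in Proposition~\ref{prop:two}.

Chaining of robust mean estimators for heavy-tailed regression is due to Bartl and Mendelson \cite{BM}; see also \cite{Almost}. The theorem of \cite{BM} treats convex classes and assumes an oracle for $L_2$ distances. Li and Neykov \cite{LN} obtain minimax rates under finite variance for correctly specified regression, also with such an oracle. We have no distance oracle, and $m(Z;f)$ may depend on $f$ far from the observed covariates. Truncation along a chain goes back to \cite{Ossiander}.

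Proposition~\ref{prop:dict} rests on the Bednorz--Lata{\l}a theorem \cite{BL} and borrows several ideas. Cauchy noise is paired with a capped square loss in Liu and Zadik's proof of that theorem \cite{LZ}. Prediction by the chain rule is from \cite{YB}, and its use with design-dependent priors is developed in \cite{QRZ}. Random covers that serve one target at a time appear in \cite{HKLM}. Leave-one-out bounds are turned into high probability bounds, by a different argument, in \cite{ACSZ}.

Section~\ref{sec:est} defines the estimator. Section~\ref{sec:rate} states the main result and its consequences. Section~\ref{sec:lower} gives lower bounds, and Section~\ref{sec:disc} discusses limitations. All proofs are in the appendices.

\section{Chained adversarial estimation over general function spaces}\label{sec:est}

\textbf{Class of functionals.} The data are i.i.d.\ copies of $Z$, and the covariate $X\subset Z$ has unknown law $P$. We write $\|\cdot\|_q$ for the $L_q(P)$ norm, and $\E_n$ and $\|\cdot\|_{2,n}$ for the empirical mean and norm. The letters $C$ and $c_0$ denote positive universal constants that may change between lines.

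\begin{assumption}[Mean square continuity]\label{ass:msc}
The map $f\mapsto m(z;f)$ is linear, and $\E\{m(Z;f)^2\}\le M\|f\|_2^2$ for every bounded measurable $f$.
\end{assumption}

Then $\theta$ has a unique representer $a_0\in L_2(P)$. In \cite{CNSS} the inequality is imposed only on $\F$, but each example there is verified for all $f$. The overlap conditions used in those examples also make $a_0$ bounded.

\textbf{Function space.} Let $\F=\{r(a-a'):a,a'\in\A,\ r\in[0,1]\}$.\footnote{We assume that $\A$ has a countable subset whose pointwise sequential closure contains $\A$, and we work with that subset. This leaves $\epsilon_n$ unchanged. Measurability of $m(Z;f)$ for data-dependent $f$ is taken for granted.} With independent signs $\varepsilon_i$, put $\Rad(\mathcal H)=\E\sup_{f\in\mathcal H}\frac1n\sum_{i=1}^n\varepsilon_if(X_i)$ and $\Rad(r;\mathcal H)=\Rad(\{f\in\mathcal H:\|f\|_2\le r\})$. The ratio $\Rad(r;\F)/r$ is nonincreasing, because $\F$ is star-shaped.

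\begin{assumption}[One critical radius]\label{ass:crit}
The numbers $b,\delta_n>0$ satisfy $|a|\le b$ for all $a\in\A$, $M\le b^2$, and $\Rad(\delta_n;\F)\le\delta_n^2/b$.
\end{assumption}

Fix $\zeta\in(0,1)$ and set
\[
\bd:=\delta_n+b\sqrt{\log(12/\zeta)/n}.
\]
Unlike its counterpart in \cite{CNSS}, this quantity does not contain $\epsilon_n$. The condition $M\le b^2$ is only a normalization. For $t\ge1$ we may replace $(b,\delta_n)$ by $(tb,t\delta_n)$, so a larger $M$ multiplies $\bd^2$ by $M/b^2$.

\textbf{Dictionaries.} Let $\tau_k=2^{1-k}$, $\varphi(u)=\min(u^2,1)$, and $\clip_\tau(u)=\max\{-\tau,\min(u,\tau)\}$.

\begin{proposition}[Dictionaries from covariates]\label{prop:dict}
Let $\K$ be a countable class of functions with values in $[-2,2]$. There is a randomized procedure, not depending on $P$, that turns $2n$ draws from $P$ into functions $(h_{k,j})_{k,j\ge1}$ with the following property. For each fixed $f\in\K$ and $D\ge1$, with probability at least $1-2e^{-D}$ there are indices $(j_k)$ such that
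\[
\sum_{k\ge1}\tau_k\Big\{\int\varphi\Big(\frac{f-h_{k,j_k}}{\tau_k}\Big)dP+\frac{\log j_k}{n}\Big\}\le C\Big\{\Rad(\K)+\frac Dn\Big\}.
\]
\end{proposition}

The term $\log j_k$ is the cost of naming an approximation to $f$ at scale $\tau_k$. The bound holds for the sum over all scales, which is why no logarithm is lost below.

\textbf{Estimator definition.} We use $4n$ observations, in folds $S_1,S_2,S_3$ of sizes $n,2n,n$. This affects only constants, since $\Rad$ at sample size $n$ is at most four times its value at size $4n$. We describe the case $b=1$. In general, divide $\A$, $m$ and $\bd$ by $b$, and multiply the output by $b$. Below, $\E_n$ refers to $S_3$, $K=1+\lceil\log_2n\rceil$, and $\kappa_1,\kappa_2$ are universal constants fixed in the proof.

\begin{algo}[Chained adversarial Riesz representer]\label{algo}\hfill
\begin{enumerate}
\item \emph{Cells.} Let $\mathcal C$ be a maximal subset of $\A$ whose elements are more than $\kappa_1\bd$ apart in the empirical norm of $S_1$. For $c\in\mathcal C$, let $\A_c$ be the set of $a\in\A$ within $\kappa_1\bd$ of $c$ in that norm.
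\item \emph{Chains.} Apply Proposition~\ref{prop:dict} to $\A_c-c$ and $S_2$ to obtain $h_{c,k,j}$. Put $h_{c,0,1}=0$ and $j_0=1$. A chain is a tuple $i=(c,j_1,\dots,j_K)$. It has center $c_i=c$, and its links and sum are
\[
u_{i,k}=\clip_{3\tau_k}(h_{c,k,j_k}-h_{c,k-1,j_{k-1}}),\qquad \tilde a_i=c+\sum_{k=1}^Ku_{i,k}.
\]
\item \emph{Screening.} Keep chain $i$ if some $a\in\A_c$ satisfies
\[
\E_n|a-\tilde a_i|+\sum_{k=1}^K\Big(\frac{\|u_{i,k}\|_{2,n}^2}{\tau_k}+\frac{\tau_k\log j_k}{n}\Big)\le\kappa_2\bd^2,
\]
and let $a_i$ be the first such $a$. Only finitely many chains are kept.
\item \emph{Game.} For kept chains let $\hat\theta_i=\sum_k\E_n\clip_{\tau_k}\{m(Z;u_{i,k})\}$ and
\[
\Delta(i,l)=\|a_i\|_{2,n}^2-\|a_l\|_{2,n}^2-2\E_n\clip_{100}\{m(Z;c_i-c_l)\}-2(\hat\theta_i-\hat\theta_l).
\]
For a probability vector $\pi$ let $V_n(\pi)=\frac12\sum_{i,i'}\pi_i\pi_{i'}\|a_i-a_{i'}\|_{2,n}^2$. Let $\hat\pi$ solve
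\begin{equation}\label{eq:game}
\min_\pi\max_l\ \sum_i\pi_i\Big\{\Delta(i,l)+\tfrac14\|a_i-a_l\|_{2,n}^2\Big\}-\tfrac12V_n(\pi).
\end{equation}
\end{enumerate}
Return $\hat a=\sum_i\hat\pi_i\tilde a_i$ and $\check a=\sum_i\hat\pi_ia_i$. If no chain is kept, return a fixed element of $\A$.
\end{algo}

The second output $\check a$ lies in the convex hull of $\A$. The first satisfies $|\hat a|\le7b$.

\section{Exact oracle inequality via one critical radius}\label{sec:rate}

\textbf{Main result.} The tails of $a_0$ enter through
\[
\chi_n:=\sup\big\{\E\{a_0(X)w(X)\}:\ |w|\le b,\ \|w\|_1\le\bd^2/b\big\}.
\]
When $\bd\le b$, this is $b$ times the integral of $|a_0|$ over its upper tail of probability $\bd^2/b^2$.

\begin{theorem}[Exact oracle inequality]\label{thm:main}
Under Assumptions~\ref{ass:msc} and~\ref{ass:crit}, with probability at least $1-\zeta$,
\begin{align*}
\|\hat a-a_0\|_2^2&\le\epsilon_n^2+C(\bd^2+\chi_n),\\
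\|\check a-a_0\|_2^2&\le\epsilon_n^2+C\{\bd^2+\chi_n\log(e+\chi_n/\bd^2)\}.
\end{align*}
If $|a_0|\le b$, then $\chi_n\le\bd^2$ and both right-hand sides are at most $\epsilon_n^2+C\bd^2$.
\end{theorem}

The next two corollaries hold on the event of Theorem~\ref{thm:main}.

\begin{corollary}[Unbounded representers]\label{cor:tail}
If $\|a_0\|_q\le b$ for some $q\in[2,\infty]$, then $\|\hat a-a_0\|_2^2\le\epsilon_n^2+C\{\bd^2+b^2(\bd/b)^{2-2/q}\}$. With no condition on $a_0$, $\|\hat a-a_0\|_2\le\epsilon_n+C\bd$.
\end{corollary}

\begin{corollary}[Convergence to the best approximation]\label{cor:proj}
Let $\A$ be convex, and let $a_*$ be the projection of $a_0$ on its closure in $L_2(P)$. If $|a_0|\le b$, then $\|\check a-a_*\|_2\le C\bd$.
\end{corollary}

Corollary~\ref{cor:proj} supplies the convergence to a pseudo-true limit that \cite{CNSS} assume when they prove normality with an inconsistent nuisance. It needs no restriction on $\epsilon_n$.

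Next, let $(\A_j,b_j,\delta_{n,j})$, $j\le J$, be a list with $b_1\le\dots\le b_J$ and $|a|\le b_j$ on $\A_j$. Call $j$ \emph{valid} if its triple satisfies Assumption~\ref{ass:crit}. The analyst need not know which entries are valid, so a grid of values can stand in for knowledge of $M$ and $\delta_n$.

\begin{corollary}[Selection among spaces]\label{cor:select}
Under Assumption~\ref{ass:msc}, an estimator based on $5n$ observations satisfies, with probability at least $1-2\zeta$,
\[
\|\hat a-a_0\|_2^2\le\min_{j\text{ valid}}\big[\epsilon_{n,j}^2+C\{\bd_j^2+\chi_{n,j}+b_j^2\log(j)/n\}\big].
\]
\end{corollary}

This covers the normed spaces of \cite{CNSS}. Suppose that $0\in\A$, that $|a_0|\le b$, and that $\F_B=\{f\in\F:\|f\|_\A^2\le B\}$ is bounded by $b$ with critical radius $\delta_n$. Take $\A_j=\{a\in\A:\|a\|_\A\le2^{j-1}\sqrt B\}$, $b_j=2^jb$ and $\delta_{n,j}=2^j\delta_n$. The star hull of $\A_j-\A_j$ lies in $2^j\F_B$, so $j$ is valid once $b_j^2\ge M$. For $a_*\in\A$ put $t=1+M/b^2+\|a_*\|_\A^2/B$. Provided $4^{J-1}\ge t$, we obtain
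\[
\|\hat a-a_0\|_2^2\le\|a_*-a_0\|_2^2+Ct\{\bd^2+b^2\log\log(3t)/n\}.
\]
In the square of the bound of \cite[Theorem 1]{CNSS}, the corresponding factor is $\max(M^4,\|a_*\|_\A^4/B^2)$, and it also multiplies $\epsilon_n^2$.

\textbf{Special cases.} Any known bound on the critical radius of $\F$ may be inserted. For example, bounded neural networks or forests of pseudo-dimension $V$ have $\delta_n^2\lesssim b^2V\log(n)/n$. The corollaries of \cite{CNSS} for networks, forests and kernel spaces also assume that $m\circ\F$ belongs to a space of the same kind. That assumption can now be dropped.

\textbf{When both radii are available.} For completeness, we record that constant one is also attainable under the original hypotheses of \cite{CNSS}. This case is a routine application of $Q$-aggregation.

\begin{proposition}[Two critical radii]\label{prop:two}
Suppose that $a_0$ represents $\theta$ on $\F$, and that mean square continuity holds on $\F$ only. Suppose that $\F_B$ and $m\circ\F_B$ are bounded by $b\ge1$ and both satisfy $\Rad(\delta_n;\cdot)\le\delta_n^2/b$. There is an estimator in the convex hull of $\A$ such that, for each $a_*\in\A$ with $|a_*|\le b$, with probability at least $1-\zeta$,
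\[
\|\hat a-a_0\|_2^2\le\|a_*-a_0\|_2^2+C\bd^2(1+M/b^2+\|a_*\|_\A^2/B).
\]
\end{proposition}

\section{Lower bounds}\label{sec:lower}

\textbf{The remainder is sharp.} The first part below treats all estimators on a least favorable space. The second treats a given space and estimators with values in it.

\begin{theorem}[Lower bounds]\label{thm:lower}\hfill
\begin{enumerate}
\item[(a)] Let $n\ge1$, $0<\delta\le b$ and $b/2\le\Lambda\le b^2/(2\delta)$. There are a convex $\A$, a functional $m$, and a family of laws satisfying Assumptions~\ref{ass:msc} and~\ref{ass:crit} with $\delta_n=\delta$, such that the following holds. Under each law, $|a_0|=\Lambda$ on a set of probability $\delta^2/b^2$ and $a_0=0$ elsewhere. Every estimator $\bar a$ based on $4n$ observations has, with probability at least $1/2$ under one of the laws,
\[
\|\bar a-a_0\|_2^2\ge\epsilon_n^2+\Lambda\delta^2/(4b).
\]
\item[(b)] Let $\A$ be convex, symmetric and bounded by $b/4$. Let $\delta_n^*=\sup_P\inf\{\delta>0:\Rad(\delta;\F)\le\delta^2/b\}$, and suppose $(\delta_n^*)^2\asymp n^{-\gamma}$ with $0<\gamma<1$. Consider all functionals and laws with $M\le b^2$ and $|a_0|\le b$. Among $\A$-valued estimators, the minimax expected excess error is of order $n^{-\gamma}$.
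\end{enumerate}
\end{theorem}

In (a), $\chi_n\le\Lambda\delta^2/b$. So if $\delta\ge b\sqrt{\log(12/\zeta)/n}$, the excess is at least $(\bd^2+\chi_n)/36$, matching Theorem~\ref{thm:main}. The choice $\Lambda=\frac b2(b/\delta)^{2/q}$ matches Corollary~\ref{cor:tail} for every $q$. Part (b) includes non-Donsker spaces, where correct specification allows rates faster than the critical radius \cite{RST}.

\textbf{Existing estimators do not suffice.}

\begin{proposition}[Two failures]\label{prop:fail}\hfill
\begin{enumerate}
\item[(a)] There is a two-dimensional convex $\A$, with $m\circ\F$ bounded, on which the adversarial estimator of \cite{CNSS} with vanishing penalties has excess error tending to $1$.
\item[(b)] For each $n\ge2$ there is a convex problem with $a_0\in\A$, $M=b=1$ and $\delta_n=2/\sqrt n$ in which Riesz regression has $L_2$ error at least $1/5$ with probability at least $1/2$.
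\end{enumerate}
\end{proposition}

\section{Discussion}\label{sec:disc}

The cost of matching the best function in $\A$ is governed by the critical radius of $\F$ and the tail of $a_0$. The complexity of $m\circ\F$ can be dispensed with. Three limitations remain. Estimator~\ref{algo} is not computationally efficient. Theorem~\ref{thm:main} uses mean square continuity outside $\F$, because links need not lie in $\F$. Finally, we do not know whether the logarithm in the bound for $\check a$ is necessary when $a_0$ is unbounded.

\appendix

\section{Proof of main results}

\subsection{Tools}

We use the following known results. For finite $T\subset\R^n$ write $w(T)=\E\max_{t\in T}\sum_i\varepsilon_it_i$, and let $|\cdot|_p$ be the $\ell_p$ norm.

\begin{enumerate}
\item[(T1)] \emph{Talagrand's inequality} \cite[Theorem 12.5]{BLM}. For a separable class with $|f|\le\beta$ and $\|f\|_2\le\sigma$, let $\Xi=\sup_f(\E-\E_n)f$. With probability at least $1-e^{-x}$, $\Xi\le2\E\Xi+C(\sigma\sqrt{x/n}+\beta x/n)$.
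\item[(T2)] \emph{Symmetrization and contraction} \cite[Chapter 11]{BLM}. If $\ell(z,\cdot)$ is $L$-Lipschitz, then $\E\sup_{f\in\mathcal H}(\E-\E_n)\ell\{Z,f(X)\}\le2L\Rad(\mathcal H)$.
\item[(T3)] \emph{Sudakov minoration for signs} \cite[Chapter 6]{Tal}. If the points of $T$ are $\alpha$-separated in $\ell_2$ and bounded by $\beta$ in $\ell_\infty$, then $w(T)\ge c_0\min(\alpha\sqrt{\log|T|},\alpha^2/\beta)$.
\item[(T4)] \emph{The Bednorz--Lata{\l}a theorem} \cite{BL}, \emph{combined with the majorizing measure theorem} \cite[Chapter 2]{Tal}. There are sets $V_l\subset\R^n$ with $1\le|V_l|\le2^{2^l}$, $l\ge0$, such that each $t\in T$ is $t'+v$ with
$|t'|_1+\sum_l2^{l/2}\min_{s\in V_l}|v-s|_2\le Cw(T)$.
\item[(T5)] \emph{Self-bounding functions} \cite[Theorem 6.12]{BLM}. Let $W\ge0$ be a function of independent variables, and let $W_i$ not depend on the $i$th. If $0\le W-W_i\le1$ and $\sum_i(W-W_i)\le W$, then $\log\E e^W\le(e-1)\E W$.
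\item[(T6)] The Kullback--Leibler divergence between Cauchy laws of scale $\tau$ with centers $s$ and $t$ is $\log\{1+(s-t)^2/(4\tau^2)\}$ \cite{CN}.
\end{enumerate}

\begin{lemma}[Single averages]\label{lem:one}
(a) If $0\le U\le\beta$, each of $\E U\le2\E_nU+2\beta x/n$ and $\E_nU\le2\E U+\beta x/n$ holds with probability at least $1-e^{-x}$.
(b) If $\E U^2\le v$, then $|\E_n\clip_\tau(U)-\E U|\le2v/\tau+\tau x/n$ with probability at least $1-2e^{-x}$.
\end{lemma}

\begin{proof}
Apply Markov's inequality to exponentials. For (a), use $e^{-u}\le1-u/2$ and $e^u\le1+2u$ on $[0,1]$. For (b), use $e^u\le1+u+u^2$ on $[-1,1]$ and $|U-\clip_\tau(U)|\le U^2/\tau$. These give $\E\exp\{\pm\clip_\tau(U)/\tau\}\le\exp(\pm\E U/\tau+2v/\tau^2)$.
\end{proof}

\begin{lemma}[Localization]\label{lem:loc}
Let $\mathcal H$ be star-shaped and bounded by $2$, with $\Rad(\rho;\mathcal H)\le\rho^2$ and $D=n\rho^2\ge1$. Let $\ell(z,\cdot)$ be $6$-Lipschitz on $[-2,2]$ with $\ell(z,0)=0$. With probability at least $1-e^{-D}$,
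\[
|(\E_n-\E)\ell\{Z,f(X)\}|\le\|f\|_2^2/100+C\rho^2\quad\text{for all }f\in\mathcal H.
\]
\end{lemma}

\begin{proof}
For $j\ge0$ we have $\Rad(2^j\rho;\mathcal H)\le2^j\rho^2$. Apply (T1) and (T2) to $\pm\ell$ on $\{\|f\|_2\le2^j\rho\}$ with $x=2^{j+2}D$. The deviation on that set is at most $C2^{3j/2}\rho^2$, and the failure probabilities sum to at most $e^{-D}$. So the deviation at any $f$ is at most $C\rho^{1/2}(\|f\|_2+\rho)^{3/2}$. Conclude by Young's inequality.
\end{proof}

\begin{lemma}[Aggregation]\label{lem:agg}
Take finitely many functions $a_i$, numbers $\vartheta_i$ and $p_i\ge0$, and an antisymmetric array $\Delta$. Put $L_i=\|a_i\|_2^2-2\vartheta_i$. Fix $l$ and write $r_i=\|a_i-a_l\|_2$. Suppose that for all $i,i'$,
\begin{gather}
\big|\|a_i-a_{i'}\|_{2,n}^2-\|a_i-a_{i'}\|_2^2\big|\le\tfrac14\|a_i-a_{i'}\|_2^2+p_i+p_{i'},\label{eq:A1}\\
L_i-L_l\le\Delta(i,l)+\tfrac18r_i^2+p_i+p_l.\label{eq:A2}
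\end{gather}
If a probability vector $\pi$ satisfies
\begin{equation}\label{eq:A3}
\sum_i\pi_i\{\Delta(i,l)+2(p_i-p_l)+\tfrac14\|a_i-a_l\|_{2,n}^2\}\le\tfrac34V_n(\pi)+p_l,
\end{equation}
then
\[
\Big\|\sum_i\pi_ia_i\Big\|_2^2-2\sum_i\pi_i\vartheta_i\le L_l+5p_l-\frac1{16}\sum_i\pi_ir_i^2.
\]
Moreover, \eqref{eq:A3} holds for any solution of \eqref{eq:game} with $\Delta(i,l)+2(p_i-p_l)$ in place of $\Delta(i,l)$.
\end{lemma}

\begin{proof}
Let $V$ be the population version of $V_n(\pi)$, and put $\bar p=\sum_i\pi_ip_i$ and $R=\sum_i\pi_ir_i^2$. The left side of the conclusion equals $\sum_i\pi_iL_i-V$. By \eqref{eq:A1}, $V_n(\pi)\le\frac54V+\bar p$ and $\sum_i\pi_i\|a_i-a_l\|_{2,n}^2\ge\frac34R-\bar p-p_l$. So \eqref{eq:A3} gives
\[
\sum_i\pi_i\Delta(i,l)\le\tfrac{15}{16}V-\tfrac3{16}R-\bar p+\tfrac{13}4p_l.
\]
Combine this with the $\pi$-average of \eqref{eq:A2}.

For the last claim, $V_n(\pi)=\sum_i\pi_i\|a_i\|_{2,n}^2-\|\sum_i\pi_ia_i\|_{2,n}^2$ is concave, so the payoff in \eqref{eq:game} is convex in $\pi$. If the adversary draws $l$ from $\pi'$, the reply $\pi=\pi'$ has payoff zero by antisymmetry. By the minimax theorem the value of the game is at most zero, which implies \eqref{eq:A3}.
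\end{proof}

\subsection{Dictionaries}

\begin{proof}[Proof of Proposition~\ref{prop:dict}]
For $\mathbf x=(x_1,\dots,x_n)$ let $w(\mathbf x)=\E_\varepsilon\sup_{f\in\K}\sum_i\varepsilon_if(x_i)$. For $t\in\R^n$ let $Q_{t,k}$ be the law of independent Cauchy variables with centers $t_i$ and scale $\tau_k$. The argument has four steps.
\begin{enumerate}
\item \emph{A prior for each design.} Round the vectors $f(\mathbf x)$, $f\in\K$, down to the grid $n^{-1}\mathbb Z^n$. This gives a finite set $T$ with $w(T)\le w(\mathbf x)+1$. Apply (T4) to $T$ and put
\[
\mu_{\mathbf x}=\sum_{l\ge0}2^{-l-1}\mathrm{Unif}(V_l),\qquad \bar Q_{\mathbf x,k}=\int Q_{s,k}\,\mu_{\mathbf x}(ds).
\]
Only finitely many sets $T$ can occur, so these choices are measurable in $\mathbf x$. Fix $f\in\K$ and let $H_k(\mathbf x)=\KL(Q_{f(\mathbf x),k}\|\bar Q_{\mathbf x,k})$. We claim that
\begin{equation}\label{eq:area}
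\sum_{k\ge1}\tau_kH_k(\mathbf x)\le C\{w(\mathbf x)+1\}.
\end{equation}
Write $f(\mathbf x)=t'+v$ as in (T4), with the rounding error included in $t'$, and let $d_l=\min_{s\in V_l}|v-s|_2$. For $s\in V_l$ we have $\bar Q_{\mathbf x,k}\ge\exp(-2^{l+1})Q_{s,k}$. By (T6) and the inequality $\log\{1+(p+q)^2/4\}\le\log(1+p^2)+q^2$, we get $H_k(\mathbf x)\le F(\tau_k)$, where
\[
F(\tau)=\sum_i\log\{1+(t_i'/\tau)^2\}+\inf_l\,(2^{l+1}+d_l^2/\tau^2).
\]
Since $F$ is nonincreasing, $\sum_k\tau_kF(\tau_k)\le2\int_0^1F$. The first term of $F$ integrates to at most $\pi|t'|_1$. In the second, take the first $l$ with $d_l\le2^{l/2}\tau$. This bounds the infimum by $3+6\sum_l2^l1\{\tau<2^{-l/2}d_l\}$, whose integral is at most $3+6\sum_l2^{l/2}d_l$. This proves \eqref{eq:area}.

\item \emph{From priors to functions.} Let $q_k(\mathbf x,i,y)$ be the median, under $\bar Q_{\mathbf x,k}$, of the $i$th coordinate given that the earlier ones equal $y_1,\dots,y_{i-1}$. Write $q$ for this median. The $i$th marginal of $Q_{f(\mathbf x),k}$ gives $(-\infty,q]$ the mass $\frac12+\frac1\pi\arctan[\{q-f(x_i)\}/\tau_k]$. Also $|\arctan u|\ge\frac\pi4\min(|u|,1)$. Pinsker's inequality and the chain rule therefore give
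\begin{equation}\label{eq:pred}
\sum_{i=1}^n\phi_{k,i}(\mathbf x)\le8H_k(\mathbf x),\qquad
\phi_{k,i}(\mathbf x):=\int\varphi\Big\{\frac{q_k(\mathbf x,i,y)-f(x_i)}{\tau_k}\Big\}Q_{f(\mathbf x),k}(dy).
\end{equation}
Let $\mathbf x^{i\to x}$ be $\mathbf x$ with $x_i$ replaced by $x$, and define the function
\[
h_{k,\mathbf x,i,y}(x)=q_k(\mathbf x^{i\to x},i,y).
\]
It depends on neither $f$ nor $P$. Write $\mathrm{err}_k(h)=\int\varphi\{(f-h)/\tau_k\}dP$. The law of $y_1,\dots,y_{i-1}$ under $Q_{f(\mathbf x),k}$ does not involve $x_i$, so
\begin{equation}\label{eq:fubini}
\int\mathrm{err}_k(h_{k,\mathbf x,i,y})\,Q_{f(\mathbf x),k}(dy)=\int\phi_{k,i}(\mathbf x^{i\to x})P(dx)=:\bar\phi_{k,i}(\mathbf x).
\end{equation}

\item \emph{High probability by subsampling.} Let $S=(X_1,\dots,X_{2n})$ be the data, and let $\mathbf X$ be a uniformly random ordered subsample of size $n$, drawn without replacement. Define
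\[
\bar e_k=\E\Big\{\frac1n\sum_i\bar\phi_{k,i}(\mathbf X)\Big|S\Big\},\quad \bar H_k=\E\{H_k(\mathbf X)|S\},\quad W=\sum_k\tau_k(\bar e_k+\bar H_k/n).
\]
These are symmetric functions of $S$. Let $\mathcal E$ be any symmetric event of probability at least $e^{-D}$, and let $\E'$ denote expectation given $\mathcal E$. The conditional law of $S$ is exchangeable and has divergence at most $D$ from $P^{2n}$. In computing $\E'W$ we may thus take $\mathbf X=(X_1,\dots,X_n)$.

Under this law, let $\eta_t$ be the expected divergence from $P$ of the law of $X_t$ given $X_1,\dots,X_{t-1}$. By convexity and exchangeability, $\eta_t$ is nondecreasing. By the chain rule, $\sum_{t\le2n}\eta_t\le D$. Hence $\eta_n\le D/n$. By exchangeability, $\eta_n$ is also the expected divergence for any coordinate of $\mathbf X$ given the other $n-1$.

For $0\le\phi\le1$ and any law $P'$, the variational formula for the divergence gives
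\[
-\int\phi\,dP'\le\KL(P'\|P)+\log\int e^{-\phi}dP\le\KL(P'\|P)-\frac12\int\phi\,dP.
\]
Apply this to coordinate $i$ given the others. It yields $\E'\bar\phi_{k,i}\le2\E'\phi_{k,i}+2D/n$. By \eqref{eq:pred} and \eqref{eq:area},
\[
\E'W\le\frac{17}n\sum_k\tau_k\E'H_k(\mathbf X)+\frac{4D}n\le\frac Cn\{\E'w(\mathbf X)+D\}.
\]
The function $w/2$ satisfies (T5). Indeed, deleting the $i$th summand lowers $w$ by an amount in $[0,2]$. Evaluating at a near maximizer shows that these amounts sum to at most $w$. The variational formula then gives $\E'w(\mathbf X)\le2D+(e-1)n\Rad(\K)$.

So $\E'W\le C_0\{\Rad(\K)+D/n\}$ for a universal $C_0$. The symmetric event on which $W$ exceeds this bound must therefore have probability less than $e^{-D}$.

\item \emph{Sampling the dictionary.} Given $S$, let $\nu_k$ be the law of $(\mathbf X,i,y)$, with $i$ uniform and $y\sim\bar Q_{\mathbf X,k}$. The procedure lets $h_{k,1},h_{k,2},\dots$ be the functions $h_{k,\mathbf X,i,y}$ for independent draws from $\nu_k$.

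Let $\nu_k^f$ be the same law with $y\sim Q_{f(\mathbf X),k}$, so that $\KL(\nu_k^f\|\nu_k)=\bar H_k$. By \eqref{eq:fubini} and Markov's inequality, the set $G_k=\{\mathrm{err}_k\le2\bar e_k\}$ has $\nu_k^f(G_k)\ge1/2$. Data processing gives $\bar H_k\ge\frac12\log\{1/\nu_k(G_k)\}-\log2$, that is, $\nu_k(G_k)\ge e^{-2\bar H_k}/4$.

Let $j_k$ be the index of the first draw in $G_k$. With conditional probability at least $1-e^{-D-k}$, we have $j_k\le5(D+k)e^{2\bar H_k}$. So with conditional probability at least $1-e^{-D}$, the sum in the proposition is at most $2W+CD/n$. Step 3 completes the proof.\qedhere
\end{enumerate}
\end{proof}

\subsection{Exact oracle inequality}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By scaling, take $b=1$, so that $M\le1$. Write $\rho=\bd$ and $D=n\rho^2\ge\log(12/\zeta)$. Then $\Rad(r;\F)\le r\rho$ for $r\ge\rho$. Let $L(a)=\|a\|_2^2-2\theta(a)=\|a-a_0\|_2^2-\|a_0\|_2^2$. Fix $a_*\in\A$ with $\|a_*-a_0\|_2^2\le\epsilon_n^2+\rho^2$. Statements about a fold are conditional on the earlier folds and, for $S_3$, on the dictionaries.
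\begin{enumerate}
\item \emph{Counting the cells.} Apply Lemma~\ref{lem:loc} on $S_1$ with $\ell(z,u)=u^2$, and take $\kappa_1$ large. Outside an event of probability $e^{-D}$, the centers are $\kappa_1\rho/2$-separated in $L_2(P)$, and
\begin{equation}\label{eq:cell}
\sup_{a\in\A_c}\|a-c\|_2\le2\kappa_1\rho,\qquad\Rad(\A_c-c)\le2\kappa_1\rho^2\qquad(c\in\mathcal C).
\end{equation}
Let $s\ge\kappa_1\rho/2$. Consider $N$ elements of $\A$ that are $s$-separated and lie within $2s$ of some $a\in\A$. By Lemma~\ref{lem:loc}, they are $s/2$-separated in the empirical norm of a fresh sample with probability at least $1/2$. Applying (T3) to their differences from $a$ gives
\[
2s\rho\ge\Rad(2s;\F)\ge c_0\min\{s\sqrt{\log(N)/n},\,s^2\}.
\]
For large $\kappa_1$ the minimum cannot be $s^2$, so $\log N\le CD$. Thus each ball of radius $2s$ in $\A$ is covered by $e^{CD}$ balls of radius $s$ centered in $\A$. By induction, for $j\ge1$ at most $e^{CDj}$ centers lie within $2^{j-1}\kappa_1\rho$ of $a_*$. Summing over dyadic shells gives, for a large enough $C$,
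\begin{equation}\label{eq:weights}
\sum_{c\in\mathcal C}e^{-ns_c}\le e^{-D},\qquad s_c:=C\rho^2\log(e+\|c-a_*\|_2/\rho)\ge\rho^2.
\end{equation}
The constant $\kappa_1$ is now fixed.

\item \emph{A chain for $a_*$ is kept.} Choose $c_*$ with $a_*\in\A_{c_*}$ and put $f=a_*-c_*$. By Proposition~\ref{prop:dict} and \eqref{eq:cell}, outside an event of probability $2e^{-D}$ there is a chain $l=(c_*,j_1,\dots,j_K)$ with
\[
\sum_{k=1}^K\tau_k\{\E\varphi_k+\log(j_k)/n\}\le C\rho^2,\qquad\varphi_k:=\varphi\{(f-h_k)/\tau_k\},\quad h_k:=h_{c_*,k,j_k}.
\]
Also $\E\varphi_0=\|f\|_2^2/4\le C\rho^2$. We claim that, pointwise,
\begin{equation}\label{eq:point}
u_{l,k}^2\le9\tau_k^2(\varphi_k+\varphi_{k-1}),\qquad|a_*-\tilde a_l|\le\tau_K+8\sum_{k=1}^K\tau_k\varphi_k.
\end{equation}
The first bound follows from the clipping if $\varphi_k$ or $\varphi_{k-1}$ equals one, and from the triangle inequality otherwise. For the second, note that $|f-h_0|\le\tau_0$. If $|f-h_k|\le\tau_k$ for every $k$, no link is clipped and the error is $|f-h_K|\le\tau_K$. Otherwise let $k$ be the first index at which this fails, so that $\varphi_k=1$. The earlier links sum to $h_{k-1}$, which is within $2\tau_k$ of $f$. The remaining links total at most $6\tau_k$ in absolute value. This proves \eqref{eq:point}.

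Since $\tau_K\le1/n$, the function $|a_*-\tilde a_l|+\sum_ku_{l,k}^2/\tau_k$ has mean at most $C\rho^2$. It takes values in $[0,26]$. By Lemma~\ref{lem:one}(a), its average on $S_3$ is at most $C\rho^2$ outside an event of probability $e^{-D}$. We fix $\kappa_2$ so large that $l$ is then kept. We also record
\begin{equation}\label{eq:oracle}
\|a_*-\tilde a_l\|_1\le C\rho^2.
\end{equation}

\item \emph{Estimating the links.} A link $u$ is indexed by $(c,k,j,j')$. Apply the first bound of Lemma~\ref{lem:one}(a) to $u^2\le9\tau_k^2$, and Lemma~\ref{lem:one}(b) to $m(Z;u)$ with $\tau=\tau_k$. In both take $x=ns_c+k+2\log(4jj')$. By \eqref{eq:weights}, outside an event of probability $3e^{-D}$, every link satisfies
\[
\|u\|_2^2\le2\|u\|_{2,n}^2+\frac{18\tau_k^2x}n,\qquad|\E_n\clip_{\tau_k}\{m(Z;u)\}-\theta(u)|\le\frac{2\|u\|_2^2}{\tau_k}+\frac{\tau_kx}n.
\]
Sum over $k$ and use the screening rule. Every kept chain $i$ with center $c$ then satisfies, for a universal $C_1$,
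\begin{equation}\label{eq:links}
\sum_k\Big(\frac{\|u_{i,k}\|_2^2}{\tau_k}+\frac{\tau_k\log j_k}n\Big)\le C_1s_c,\qquad|\hat\theta_i-\theta(\tilde a_i-c)|\le Cs_c.
\end{equation}

\item \emph{Kept chains are close to $\A$.} Let $\mathcal U_c$ consist of the functions $\tilde a_i-c$ over all chains with center $c$ that satisfy the first inequality in \eqref{eq:links}. This class does not depend on $S_3$. By Cauchy--Schwarz, $\|U\|_2^2\le2C_1s_c$ for $U\in\mathcal U_c$.

For a link $u$ at level $k$ put $v=u/(3\tau_k)$. Since $|v|\le1$, we have $\E\exp\{\sum_{t\le n}\varepsilon_tv(X_t)\}\le\exp(n\|v\|_2^2)$. By Jensen's inequality,
\[
\E\sup_{j,j'}\Big\{\sum_{t\le n}\varepsilon_tv(X_t)-n\|v\|_2^2-2\log(4jj')\Big\}\le\log\sum_{j,j'}(4jj')^{-2}\le0.
\]
Multiplying by $3\tau_k/n$ and summing over $k$ gives $\Rad(\mathcal U_c)\le Cs_c$.

Consider the functions $|f-U|$ with $f\in\A_c-c$ and $U\in\mathcal U_c$. They are bounded by $8$ and have second moments at most $Cs_c$. By (T2) and \eqref{eq:cell}, $\E\sup(\E-\E_n)|f-U|\le Cs_c$. Apply (T1) with $x=ns_c$, then \eqref{eq:weights} and the screening rule. Outside an event of probability $e^{-D}$,
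\begin{equation}\label{eq:resid}
\|a_i-\tilde a_i\|_1\le Cs_{c_i}\quad\text{for every kept chain }i.
\end{equation}

\item \emph{Applying the aggregation lemma.} Let $r_i=\|a_i-a_l\|_2$ and $\lambda_i=\log(e+r_i/\rho)$. By \eqref{eq:cell}, each of $\|a_i-a_*\|_2$, $\|c_i-c_*\|_2$ and $\|c_i-a_*\|_2$ is at most $r_i+C\rho$. Hence $s_{c_i}\le C\rho^2\lambda_i$. For $v,\eta>0$, the inequality $e+r/\rho\le(e+\sqrt v/\rho)(1+r/\sqrt v)$ gives
\begin{equation}\label{eq:absorb}
v\lambda_i\le\eta r_i^2+C_\eta\,v\log(e+v/\rho^2),
\end{equation}
where $C_\eta$ depends only on $\eta$.

Apply Lemma~\ref{lem:loc} on $S_3$ with $\ell=u^2$ and with $\ell=u^2+2a_*u$. Apply Lemma~\ref{lem:one}(b) to each $m(Z;c-c_*)$ with $\tau=100$ and $x=ns_c$. Outside an event of probability $4e^{-D}$, \eqref{eq:A1} holds with $p_i=C\rho^2$, and
\begin{align*}
|(\E_n-\E)(a_i^2-a_l^2)|&\le r_i^2/50+C\rho^2,\\
|\E_n\clip_{100}\{m(Z;c_i-c_*)\}-\theta(c_i-c_*)|&\le r_i^2/25+Cs_{c_i}.
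\end{align*}
Take $\vartheta_i=\theta(\tilde a_i)$ in Lemma~\ref{lem:agg}. With \eqref{eq:links} and \eqref{eq:absorb}, these bounds give
\[
|L_i-L_l-\Delta(i,l)|\le r_i^2/10+C\rho^2\lambda_i\le r_i^2/8+C\rho^2.
\]
This is \eqref{eq:A2}. The $p_i$ are all equal, so they cancel in the game, and the lemma applies to $\hat\pi$:
\begin{equation}\label{eq:key}
\|\check a\|_2^2-2\theta(\hat a)\le\|a_l\|_2^2-2\theta(\tilde a_l)+C\rho^2-\frac1{16}\sum_i\hat\pi_ir_i^2.
\end{equation}

\item \emph{Conclusion.} By the definition of $\chi_n$, we have $|\theta(w)|\le t\chi_n$ whenever $|w|\le t$ and $\|w\|_1\le t\rho^2$. So \eqref{eq:oracle} gives $|\theta(a_*-\tilde a_l)|\le C\chi_n$. By \eqref{eq:oracle} and \eqref{eq:resid}, $\|a_l-a_*\|_1\le C\rho^2$. Therefore
\[
\|a_l\|_2^2-2\theta(\tilde a_l)\le L(a_*)+C(\rho^2+\chi_n).
\]
Put $\bar\lambda=\sum_i\hat\pi_i\lambda_i\ge1$. By \eqref{eq:resid}, $\|\hat a-\check a\|_1\le C\rho^2\bar\lambda$, and also $|\hat a|+|\check a|\le8$. Hence $L(\hat a)$ exceeds the left side of \eqref{eq:key} by at most $C\rho^2\bar\lambda$, and $L(\check a)$ exceeds it by at most $C\chi_n\bar\lambda$. Apply \eqref{eq:absorb} with $\eta=1/16$, first with $v=C\rho^2$ and then with $v=C\chi_n$. The terms in $r_i^2$ cancel against the last term of \eqref{eq:key}, which leaves the two stated bounds. The excluded events have total probability at most $12e^{-D}\le\zeta$.\qedhere
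\end{enumerate}
\end{proof}

\section{Proof of corollaries and additional results}

\begin{proof}[Proof of Corollary~\ref{cor:tail}]
Let $|w|\le b$ and $\|w\|_1\le\bd^2/b$. For the exponent $q'$ conjugate to $q$, $\|w\|_{q'}\le b(\bd/b)^{2-2/q}$. H\"older's inequality gives the first claim. Next, for $a\in\A$ we have $\E(a_0w)\le\E(aw)+\|a-a_0\|_2\|w\|_2$, and $\|w\|_2\le\bd$. So $\chi_n\le\bd^2+\epsilon_n\bd$, which gives the second.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:proj}]
Since $\check a\in\A$, the projection inequality gives $\|\check a-a_*\|_2^2\le\|\check a-a_0\|_2^2-\epsilon_n^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:select}]
Run Estimator~\ref{algo} for each $j$ and call its first output $a_j$, so that $|a_j|\le7b_j$. On $n$ new observations, with $\beta=b_{\max(i,l)}$, put
\[
\Delta(i,l)=\E_n\clip_{4096\beta^2}\{a_i^2-a_l^2-2m(Z;a_i-a_l)\},\qquad p_j=Cb_j^2\log(12j/\zeta)/n.
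\]
Return $\sum_j\hat\pi_ja_j$, where $\hat\pi$ solves the penalized game of Lemma~\ref{lem:agg}.

Let $l$ be the valid index that attains the minimum in the statement. Since $M\le b_l^2$, the variable being clipped has second moment at most $256\beta^2\|a_i-a_l\|_2^2$. For a pair $(i,i')$ take $x=\log\{12\max(i,i')^4/\zeta\}$. Bernstein's inequality gives \eqref{eq:A1}, and Lemma~\ref{lem:one}(b) gives \eqref{eq:A2} with $\vartheta_i=\theta(a_i)$. The total failure probability is at most $4\sum_{i,i'}e^{-x}\le\zeta$. Lemma~\ref{lem:agg} bounds the squared error by $\|a_l-a_0\|_2^2+5p_l$. Now apply Theorem~\ref{thm:main} to $a_l$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Let $p(a)=C_2\bd^2(1+M/b^2+\|a\|_\A^2/B)$ with $C_2\ge2$ a large universal constant, and let $L_n(a)=\E_n\{a^2-2m(Z;a)\}$. Choose a finitely supported $\hat\pi$ that minimizes
\[
\Phi(\pi)=\sum_a\pi(a)\{L_n(a)+2p(a)\}-\tfrac12V_n(\pi)
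\]
to within $\bd^2$, and let $\hat a$ be its mean. The value of $M$ only shifts $\Phi$. The infimum is finite, because $|m(Z;a-a_*)|$ grows at most linearly in $\|a\|_\A$.

Let $\pi_*$ be the point mass at $a_*$. Then $\Phi\{(\hat\pi+\pi_*)/2\}=\{\Phi(\hat\pi)+\Phi(\pi_*)\}/2-\frac18\|\hat a-a_*\|_{2,n}^2$. Hence
\[
\Phi(\hat\pi)-\Phi(\pi_*)+\tfrac14\|\hat a-a_*\|_{2,n}^2\le2\bd^2.
\]
Since $\|\hat a-a_*\|_{2,n}^2=\sum_a\hat\pi(a)\|a-a_*\|_{2,n}^2-V_n(\hat\pi)$, this implies \eqref{eq:A3} with $a_l=a_*$ and $\Delta(i,l)=L_n(a_i)-L_n(a_l)$.

For $f\in\F$ let $s=\max(1,\|f\|_\A/\sqrt B)$, so that $f/s\in\F_B$. Apply Lemma~\ref{lem:loc} to $\F_B/b$ with $\rho=\bd/b$, and rescale. This bounds each of $|(\E_n-\E)f^2|$ and $|(\E_n-\E)2a_*f|$ by $\|f\|_2^2/100+Cs^2\bd^2$. Next apply (T1) and (T2) to the ball of radius $\bd$ in $m\circ\F_B$, with $x=n\bd^2/b^2$. Rescaling by linearity gives
\[
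|(\E_n-\E)m(Z;f)|\le C\bd(\sqrt M\|f\|_2+s\bd)/b\le\|f\|_2^2/100+C\bd^2(M/b^2+s^2).
\]
These three bounds hold for all $f\in\F$ with probability at least $1-\zeta$. They imply \eqref{eq:A1} and \eqref{eq:A2} with $\vartheta_i=\E(a_0a_i)$. Lemma~\ref{lem:agg} finishes the proof.
\end{proof}

\section{Proof of lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $p=\delta^2/b^2$. Let $X$ put mass $p/N$ on each of $1,\dots,N$ and the remaining mass on $0$. Take $\A=\{a:a(0)=0,\ |a|\le b/2\}$, so that $\Rad(\F)\le bp=\delta^2/b$. For $s\in\{\pm1\}^N$ let $Z=(X,\xi)$, where the $\xi_x$ are Gaussian with means $\Lambda s_xp/N$ and variance $b^2p/(2N)$, independent of each other and of $X$. Let $m(Z;f)=\sum_{x=1}^N\xi_xf(x)$. Then $a_0(x)=\Lambda s_x$ for $x\ge1$, and Assumption~\ref{ass:msc} holds with $M=\Lambda^2p+b^2/2\le b^2$.

We have $\epsilon_n^2=p(\Lambda-b/2)^2\le p\Lambda^2-p\Lambda b/2$. Let $v=\{\bar a(x)\}_{x=1}^N$ and $\eta=b/(4\Lambda)$. An excess below $p\Lambda b/4$ forces $|v-\Lambda s|_2^2\le(1-\eta)\Lambda^2N$. This implies $v\ne0$ and $\langle s,v\rangle\ge\sqrt{\eta N}\,|v|_2$.

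Draw $s$ uniformly. If $\xi$ were centered, $v$ would be independent of $s$, and the last event would have probability at most $e^{-\eta N/2}$ by Hoeffding's inequality. The true joint law has divergence $4n\Lambda^2p/b^2\le n$ from that reference law. By data processing, the event has true probability at most $2(n+\log2)/(\eta N)$. This is below $1/2$ for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Take $b=1$. The upper bound is Theorem~\ref{thm:main} for $\check a$ with $\zeta=1/(n+1)$. The lower bound is the classical argument by unseen labels. Let
\[
\Psi_P(l)=\E\sup_{a\in\A}\sum_{i\le l}\{2\varepsilon_ia(X_i)-a(X_i)^2\}.
\]
Apply Lemma~\ref{lem:loc} at sample size $l$, with $\ell=2\varepsilon u-u^2$, for each $\rho\ge\delta_l^*+l^{-1/2}$. Integrating the tail gives $\Psi_P(l)\le C\{l(\delta_l^*)^2+1\}\lesssim l^{1-\gamma}$.

Choose $P$ whose critical radius $\delta$ at sample size $N$ is at least $\delta_N^*/2$, and let $r=\delta/4$. Since $\F=2\A$, at this sample size $\Rad(r;\A)=\frac12\Rad(2r;\F)\ge r\delta$. The square is $\frac12$-Lipschitz on $[-\frac14,\frac14]$. Restricting to $\|a\|_2\le r$ and using (T2), we get $\Psi_P(N)/N\ge\Rad(r;\A)-r^2\ge\delta^2/8$. So $\Psi_P(N)\gtrsim N^{1-\gamma}$.

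Draw $N$ pairs $(x_i,\varepsilon_i)$ with $x_i\sim P$. Let $Z=(X,U)$ be uniform on these pairs, and let $m(Z;f)=Uf(X)$. Then $M=1$ and $|a_0|\le1$. Moreover
\[
L(a):=\|a-a_0\|_2^2-\|a_0\|_2^2=N^{-1}\sum_i\{a(x_i)^2-2\varepsilon_ia(x_i)\},
\]
so $\E\inf_\A L=-\Psi_P(N)/N$. At most $4n$ indices are sampled, and the other signs are independent of the estimator $\bar a$. Hence $\E L(\bar a)\ge-\max_{l\le4n}\Psi_P(l)/N$. Taking $N$ to be a large constant multiple of $n$ gives an expected excess $\gtrsim n^{-\gamma}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
(a) Let $X$ be uniform on two points, and write functions in orthonormal coordinates. Let $\A$ be the convex hull of $\pm(1,1)$ and $\pm(2,1)$. Let $a_0=(1,13)$ and $m(Z;f)=a_0(X)f(X)$. The best approximation is $a_*=(1,1)$, and $\F=2\A$. With vanishing penalties, the criterion of \cite{CNSS} converges uniformly, almost surely, to
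\[
\Gamma(a)=\max_{f\in\F}\{\langle a_0-a,f\rangle-\|f\|_2^2\}.
\]
At $a^\dagger=(2,1)$ the maximizer is $f^\dagger=(2,2)$. Indeed, the gradient there is $(-5,8)$, and $f^\dagger$ maximizes the inner product with this vector over $\F$. For any other $a\in\A$,
$\Gamma(a)\ge\Gamma(a^\dagger)+\langle a^\dagger-a,f^\dagger\rangle>\Gamma(a^\dagger)$.
So the estimator converges to $a^\dagger$, whose excess error is $145-144=1$.

(b) Let $X$ be uniform on $\{1,\dots,N\}$, let $\xi$ be an independent standard Gaussian vector, and let $m(Z;f)=N^{-1/2}\sum_x\xi_xf(x)$. Then $a_0=0$ and $M=1$. Let $\A$ consist of the functions $t+v$, with $t\in[0,1/2]$ constant and $|v|\le t/n$. Then $\Rad(\delta;\F)\le(\delta+1/n)/\sqrt n+1/n$, so $\delta_n=2/\sqrt n$ is valid.

Riesz regression minimizes $\E_n\{a^2-2m(Z;a)\}$ over $\A$. For given $t$, the maximum of $\E_nm(Z;v)$ is $tA_N$, where $A_N=n^{-1}N^{-1/2}\sum_x|\E_n\xi_x|$. As $N\to\infty$ with $n$ fixed, $A_N\to\infty$ in probability, while the other terms of the criterion are $O_p(1)$. So the minimizer has $t\to1/2$ in probability, and its norm is at least $t(1-1/n)\ge t/2$. Take $N$ large.
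\end{proof}

\end{document}
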